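# The Limits of Demand Response with Private Baselines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand response (DR) program pays consumers to use less electricity than they otherwise would. That counterfactual, the baseline, is private. We determine what any voluntary program can guarantee when the aggregator knows only the mean response of consumption to price. Consumers are risk neutral and have independent types. Their utilities are concave with bounded flexibility, and may couple several time slots and depend on the weather. We prove that the payouts and load reductions that can be guaranteed over all such populations are, up to closure, exactly those of *fair price lotteries*. These charge a random price whose mean, given the weather, is the retail price. For a one-slot event announced in advance, the net reduction per consumer that can be guaranteed on a bounded budget is the gap between the mean demand curve and its convex envelope at the retail price. This gap is zero for linear or convex demand. For one slot, we also find the exact worst-case value of an upper estimate of the baseline, and we bound the net reduction for known populations with dispersed baselines. Finally, in the piecewise linear model of Muthirayan, Kalathil, Poolla and Varaiya, we find the optimal large-target cost among all mechanisms with nonnegative expected bills.

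## I. Introduction

When supply is scarce, it is often cheaper to pay consumers to curtail than to buy more generation. An aggregator who does this must pay for something that no meter records. Consumers, or *agents*, know their own baselines and can raise their consumption to support an inflated claim. They can also decline the program and keep the retail tariff.

Muthirayan, Kalathil, Poolla and Varaiya [1] showed that randomization helps. Agents report their baselines, a random subset is called and rewarded, and the others are penalized for consuming less than they reported. If calls are rare enough, inflation does not pay. Their agents have piecewise linear utilities, so energy consumed above the baseline is pure waste. They left general concave utilities, and utilities that depend on exogenous randomness, as open problems.

These cases differ in an important way. An agent with a smooth utility loses almost nothing by consuming slightly more. Calling it rarely makes its inflation small, but it also makes the uncalled agents numerous, and the grid sees the total. We therefore ask how much *net* reduction any mechanism can deliver, and at what cost.

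### A. Our Contributions

We allow arbitrary messages, nonlinear payments, randomization and competition among agents. Agents are risk neutral, have independent types and participate voluntarily.

1. **An exact characterization.** If only the mean price response is known, no mechanism guarantees more than a fair price lottery (Theorems 1 and 2). This holds for concave, multi-slot, weather-dependent utilities with bounded flexibility. It settles the worst-case form of both open problems in [1].
2. **A curvature criterion.** For an announced one-slot event, a positive reduction can be guaranteed on a bounded budget exactly when mean demand lies above its convex envelope at the retail price. Two prices then suffice to approach the least worst-case cost per kWh for large targets (Theorem 3).
3. **The value of baseline information.** For one slot, we compute the worst-case value of an upper estimate of each baseline. Beyond an explicit level of error, the estimate adds nothing (Theorem 4).
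4. **Bounds for known populations.** For one slot, exceeding the agents' own convexity gaps requires a payout that grows linearly with the spread of their baselines, when these are unimodally distributed (Theorem 5). In the model of [1], lotteries are asymptotically optimal for every continuous distribution of marginal utilities, among mechanisms with nonnegative expected bills (Theorem 6).

### B. Related Work

The closest work after [1] is by Muthirayan, Baeyens, Chakraborty, Poolla and Khargonekar [2]. They study one self-reporting scheme with smooth random utilities. They show that an agent's expected marginal utility equals the retail price under that scheme, and that for quadratic utility and penalty its inflation vanishes with the calling probability. Their identity anticipates our fairness condition. Random calling is also studied in [3]. Satchidanandan, Roozbehani and Dahleh [4] allow arbitrary costs and random baselines in a repeated Vickrey–Clarke–Groves scheme. They obtain long-run social efficiency, but do not minimize payments.

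Having consumers buy their baseline in advance is an established proposal [5], [6]. Astier and Léautier [7] show that incentive compatible peak-time rebates are equivalent to variable critical peak pricing. The observation that consumers gain from a mean-preserving spread of prices is due to Waugh [8]. Our lottery combines these ideas. To our knowledge, the matching converse and the convex-envelope formula are new.

Feng, Hartline and Li [9] prove that an auction based on per-unit prices is max-min optimal for unit-demand buyers when only expected demand curves are known. Their buyers have no private baseline and no retail option. Power-law distributions are a familiar source of worst cases [10], and we use one for the sizes of agents. The setting of Theorem 5 resembles the procurement model of Laffont and Tirole [11], where a third-derivative condition makes random contracts useless. The proof of Theorem 6 uses the representation of one-dimensional mechanisms by random posted prices, which follows from Myerson [12].

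## II. Problem Formulation

| Symbol | Meaning |
|---|---|
| $\pi^e$, $r$ | retail price, and a deviation from it |
| $\omega$, $\theta$ | grid state and weather |
| $b$, $f$, $q$ | baseline, reported baseline and consumption |
| $c_\tau$, $v_\tau$ | discomfort and surplus functions of type $\tau$ |
| $S$ | mean load reduction in response to $r$ |
| $\psi$, $x$ | expected payout and net reduction per agent |
| $\pi^o$, $m$ | recruitment cost per agent, and number of events |
| $D$, $\phi$ | reduction target and cost per kWh |

### A. Consumer Model

There are $T$ time slots with retail prices $\pi^e\in(0,\infty)^T$. The grid state $\omega$ takes finitely many values, each with positive probability. The weather $\theta=\theta(\omega)$ is the part of the state that affects utilities.

An agent's type $\tau$ specifies a utility $u(q;\theta)$ that is concave, nondecreasing and upper semicontinuous in $q$. It equals $-\infty$ outside $\mathbb R^T_+$, and may also equal $-\infty$ below an inflexible load. The type includes a baseline $b(\theta)$ that maximizes the net utility $U(q;\theta)=u(q;\theta)-\pi^e\cdot q$. The *discomfort* of a reduction $y$ is

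$$c_\tau(y;\theta)=U(b;\theta)-U(b-y;\theta)\ge 0 .$$

Negative coordinates of $y$ are increases in consumption.

Let $O=\{r:\pi^e+r\in(0,\infty)^T\}$. At the price $\pi^e+r$, the agent's reduction solves

$$v_\tau(r;\theta)=\max_y\,\{r\cdot y-c_\tau(y;\theta)\}. \tag{1}$$

We call a maximizer a *response* to $r$.

A *population* is a distribution of types with bounded flexibility. This means that responses exist for every $r\in O$, and that they all satisfy $\|y\|_\infty\le K$ for a constant $K$ that depends on the population. Types are drawn independently from the population, and independently of $\omega$.

Put $v=\mathbb E\,v_\tau$. We call $r\in O$ *regular* for $\theta$ if $v(\cdot;\theta)$ is differentiable at $r$. Almost every $r$ is regular, and at a regular point the *mean response* is

$$S(r;\theta)=\nabla v(r;\theta).$$

Thus mean demand at the price $\pi^e+r$ is $\mathbb E\,b-S(r;\theta)$. This is the curve that a randomized pricing trial measures.

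### B. Aggregator Model

The aggregator recruits $N$ agents and pays agent $k$ an amount $t_k$, which may be negative. The retail bill $\pi^e\cdot q_k$ is charged separately. The *performance* of the program is the pair

$$\psi=\frac{\mathbb E\sum_k t_k}{\mathbb E N},\qquad x(\omega)=\frac{\mathbb E[\sum_k(b_k-q_k)\mid\omega]}{\mathbb E N}.$$

Both sums run over all recruited agents, whether called or not. If a unit of reduction is worth $w(\omega)$, the *profit* per agent is $\mathbb E[w\cdot x]-\psi$.

An *announced event* is the case of one slot and one state. This is the setting of [1], where agents report after the event has been declared. As in [1], each recruited agent costs $\pi^o>0$ and serves in $m$ events. The cost per kWh of a program with target $D$ is then

$$\phi=\frac{\mathbb E N}{D}\Big(\psi+\frac{\pi^o}{m}\Big). \tag{2}$$

### C. Event Time-line

*Period 0 (Rules).* The aggregator commits to a mechanism. Agents know all of its rules and their own types.

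*Period 1 (Recruitment and reports).* Agents are recruited in turn and send messages. The decision to recruit another agent may depend on earlier messages. A recruited agent may decline, in which case $t=0$ and $q=b$.

*Period 2 (Calling).* The state is revealed. Further messages may be exchanged.

*Period 3 (Settlement).* Agents consume. Payments may depend on all messages, all meter readings, the state and random draws.

### D. The Agent's Problem

An agent maximizes the expectation of $t-c_\tau(b-q;\theta)$. Our bounds apply to every Bayes–Nash equilibrium in which $N$ and $\sum_k(|t_k|+\|b_k-q_k\|)$ have finite means.

The event $\{N\ge k\}$ is independent of $\omega$ and of agent $k$'s type. Take the law of $(\omega,q_k,t_k)$ given this event and type $\tau$, and average it over $k$ with weights $\Pr(N\ge k)/\mathbb EN$. Write $\mathbb E_\tau$ for the resulting expectation. Under it, $\omega$ has its prior law. Averaging over $\tau$ recovers $(\psi,x)$.

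An agent can decline, or copy the strategy of any other type $\tau'$. Its *rent* therefore satisfies

$$R(\tau):=\mathbb E_\tau[t-c_\tau(b_\tau-q;\theta)]\ \ge\ \max\big\{0,\ \mathbb E_{\tau'}[t-c_\tau(b_\tau-q;\theta)]\big\}. \tag{3}$$

In particular, $\psi\ge\mathbb ER\ge0$. We use no other property of equilibrium.

## III. Fair Price Lotteries

### A. Mechanism Definition

A *lottery* is a random vector $r$ that is jointly distributed with $\omega$, takes finitely many values, and is always regular for $\theta(\omega)$. It is *fair* if

$$\mathbb E[r\mid\theta]=0. \tag{4}$$

The associated mechanism recruits a fixed number of agents and has three steps.

*Step 1.* Agent $k$ reports a baseline $f_k(\theta)$ for each weather.

*Step 2.* Once $\omega$ is revealed, the aggregator draws each $r_k$ independently from the law of $r$ given $\omega$, and announces it.

*Step 3.* Agent $k$ consumes $q_k$ and is paid $t_k=r_k\cdot(f_k(\theta)-q_k)$.

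### B. Agent Decisions and Aggregator Cost

**Theorem 1.** *On every population with mean response $S$, a fair lottery has the following properties.*

*(a) It is a weakly dominant strategy to report the true baseline and then choose a response to $r_k$.*

*(b) An agent who does so is no worse off than under the retail tariff, whatever the draw.*

*(c) Whatever baselines are reported, optimal consumption gives*

$$\psi=\mathbb E[r\cdot S(r;\theta)],\qquad x(\omega)=\mathbb E[S(r;\theta)\mid\omega]. \tag{5}$$

*Proof:* See Appendix C.

*Remark 1.* For an announced event, let $r=r_+>0$ with probability $\alpha$, and $r=r_-<0$ otherwise. As $r_-\downarrow-\pi^e$, fairness gives $\alpha\to\pi^e/(\pi^e+r_+)$. This is the largest calling probability allowed in [1]. Indeed, a shortfall penalty of $\pi^e$ makes consumption free at the margin up to the reported baseline.

## IV. Optimality Among All Mechanisms

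### A. The Guarantee Region

Fix the mean response $S$ of some population. Let $\mathcal A$ be the closure of the set of pairs $(\psi,x)$ for which some fair lottery satisfies

$$\psi\ge\mathbb E[r\cdot S(r;\theta)],\qquad x(\omega)\le\mathbb E[S(r;\theta)\mid\omega]\quad\text{for all }\omega .$$

For values $w(\omega)\in O$ and multipliers $\lambda(\theta)\in\mathbb R^T$, define

$$\Pi(w)=\sup_{r\text{ fair}}\mathbb E[(w-r)\cdot S(r;\theta)],$$

$$\Phi(\lambda)=\mathbb E\sup_{r\text{ regular}}\big\{(w-r)\cdot S(r;\theta)-\lambda(\theta)\cdot r\big\}.$$

The following is our main result.

**Theorem 2.**

*(a) If $(\psi^0,x^0)\notin\mathcal A$, there is a population with finitely many types and mean response $S$ on which no mechanism achieves both $\psi\le\psi^0$ and $x\ge x^0$. This holds even if the mechanism is designed for that population.*

*(b) With populations ranging over those with mean response $S$,*

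$$\sup_{\text{mechanisms}}\ \inf_{\text{populations}}\text{profit}\;=\;\inf_{\text{populations}}\ \sup_{\text{mechanisms}}\text{profit}\;=\;\Pi(w)\;=\;\min_\lambda\Phi(\lambda).$$

*Proof:* See Appendix D.

*Remark 2.* If baselines are observed, the best guaranteed profit is $\Phi(0)$. Paying $r(\omega)\cdot(b-q)$ approaches this value, and Proposition 3 with $\lambda=0$ shows that nothing does better. The worst-case cost of private baselines is therefore exactly $\Phi(0)-\min\Phi$.

*Remark 3.* Theorem 2 still holds if utilities may also depend on private shocks that arrive after reporting and are independent of $\omega$ and the draws. Formula (5) remains valid with $S$ averaged over shocks, and agents still gain in expectation. Populations without shocks supply the converse.

*Remark 4.* The hard populations contain agents of very different sizes and baselines. Theorem 2 gives the aggregator no bound on either. Theorems 4–6 treat aggregators who know more.

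### B. Announced Events

For an announced event, define

$$\Gamma=\sup_{r\text{ fair}}\mathbb E\,S(r),\qquad \phi^*=\inf\frac{\pi^o/m+\mathbb E[rS(r)]}{\mathbb E\,S(r)}. \tag{6}$$

The infimum is over fair lotteries with two values and $\mathbb ES(r)>0$. It is $+\infty$ if there are none. The number $\Gamma$ is the concave envelope of $S$ at zero. Equivalently, it is the gap between mean demand and its convex envelope at the retail price.

**Theorem 3.** *Consider an announced event, and populations with mean response $S$.*

*(a) Every net reduction per agent below $\Gamma$ is guaranteed by some fair lottery. For every $x^0>\Gamma$ and every budget $\psi^0$, there is a population on which no mechanism delivers $x^0$ within that budget. If mean demand is convex, then $\Gamma=0$.*

*(b) For every $\phi'>\phi^*$, there is a two-price mechanism in which each agent reports three numbers and truthfulness is weakly dominant. Under truthful play it meets the target with probability one. On each population, its cost is at most $\phi'$ for all large $D$.*

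*(c) For every $\phi'<\phi^*$, there is a population on which every mechanism that meets its target, even in expectation, costs more than $\phi'$.*

*Proof:* See Appendix E.

*Remark 5.* An agent in [1] has a step demand curve, which lies above its convex envelope at the retail price. With linear mean demand, the uncalled agents in a fair lottery take back all that the called agents give up. Part (a) shows that richer bids cannot restore a positive guarantee.

### C. The Value of a Baseline Estimate

Let $T=1$ and $w\ge0$, and let the weather be constant. The grid state may still be random. Suppose that the aggregator observes a ceiling $\bar b\ge b$ for each agent, and knows only $S$ and that $\mathbb E[\bar b-b]\le\sigma$.

**Theorem 4.** *In this setting the best guaranteed profit is $\min_{0\le\lambda\le\sigma}\Phi(\lambda)$.*

*In particular, let $S(r)=\eta\min(r,\bar r)$ with $\eta,\bar r>0$. Suppose that $\mathbb Ew-2\pi^e<w(\omega)\le2\bar r$ in every state. Then the best guaranteed profit is*

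$$\frac{\eta}{4}\Big[\operatorname{Var}(w)+\big((\mathbb Ew-\sigma/\eta)^+\big)^2\Big]. \tag{7}$$

*Proof:* See Appendix F.

*Remark 6.* The first term of (7) is the value of unforeseen scarcity, and it needs no baseline estimate. The second is the value of foreseen scarcity. It vanishes once the mean error $\sigma$ reaches $\eta\,\mathbb Ew$.

## V. Bounds for a Known Population

### A. Dispersed Baselines

**Theorem 5.** *Let $T=1$ and let the weather be constant. Suppose that, given the discomfort function $c$, the baseline has a unimodal density bounded by $1/L$. Suppose also that there are numbers $\Gamma_c$ and $\eta_c\in[0,\eta]$ such that every response $y$ to every $r\in O$ satisfies $y\le\Gamma_c+\eta_c r$. Then every mechanism satisfies*

$$\mathbb E\,x\ \le\ \mathbb E\,\Gamma_c+\sqrt{2K\eta\,\psi/L}. \tag{8}$$

*Proof:* See Appendix G.

*Remark 7.* If each agent's demand is convex, its tangent at the retail price gives $\Gamma_c=0$. An average net reduction $\bar x>0$ then requires a payout of at least $L\bar x^2/(2K\eta)$ per agent, even if the aggregator knows every agent's discomfort function.

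*Remark 8.* The constant in (8) is sharp. Let every agent's response be $\min(\eta r,K)$, and let baselines be uniform on $[b_0,b_0+L]$. Offer the optional contract $t=(K/\eta)(b_0+\rho L-q)$, with $0<\rho<1$. As $L\to\infty$, we get $x\to\rho K$ and $\psi/L\to K\rho^2/(2\eta)$.

### B. Piecewise Linear Utilities

Consider an announced event with $u(q)=\pi\min(q,\bar q)$. The capacity $\bar q>0$ is bounded and independent of the marginal utility $\pi$. The distribution function $F$ of $\pi$ is continuous, with support in $[0,\pi_{\max}]$. The baseline is $\bar q$ if $\pi>\pi^e$, and zero otherwise. Hence

$$S(r)=\mathbb E[\bar q]\,\big(F(\pi^e+r)-F(\pi^e)\big).$$

The model of [1] is the case $F(\pi^e)=0$.

We say that a mechanism has *nonnegative bills* if $\mathbb E_\tau[\pi^eq-t]\ge0$ for every type. Equivalently, a vacant house cannot earn money by imitating a participant. This formalizes the concern in [1] about paying agents who are on vacation. Fair lotteries have nonnegative bills, since the expected bill is $\mathbb E[(\pi^e+r)q]$.

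**Theorem 6.** *On each such population, every mechanism with nonnegative bills has $(\psi,x)\in\mathcal A$. If it meets its target in expectation, it costs at least $\phi^*$. When $\phi^*$ is finite, the mechanisms of Theorem 3(b) approach this cost as $D\to\infty$. Moreover:*

*(a) If $F(\pi^e)=0$, then*

$$\phi^*=\min_{P:\,F(P)>0}\Big\{P-\pi^e+\frac{\pi^o\,P}{m\,\pi^e\,\mathbb E[b]\,F(P)}\Big\}. \tag{9}$$

*(b) If $F$ is concave on $[0,\infty)$, no mechanism with nonnegative bills achieves a positive net reduction.*

*Proof:* See Appendix H.

## VI. Case Study

### A. The Example of [1]

Take $\pi$ uniform on $[0.3,1.3]$, $\pi^e=0.15$, $\pi^o=2$ and $m=10$, with money in dollars and energy in kWh. Put $\kappa=\pi^o/(m\pi^e\mathbb E[b])$. For $\kappa\le10/3$, formula (9) gives

$$P=0.3+\sqrt{0.3\kappa},\qquad \phi^*=0.15+\kappa+2\sqrt{0.3\kappa}.$$

| $\mathbb E[b]$ | 5 | 4 | 3 | 2 | 1 |
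|---|---|---|---|---|---|
| Baseline-only mechanism of [1], large $D$ | 1.50 | 1.58 | 1.73 | 2.02 | 2.88 |
| Optimal cost $\phi^*$ | 0.98 | 1.12 | 1.32 | 1.71 | 2.75 |
| SRBM as reported in [1], $D=100$ | 0.84 | 0.90 | 1.05 | 1.27 | 1.97 |

The self-reported baseline mechanism (SRBM) of [1] has nonnegative bills under truthful play, yet its reported costs lie below $\phi^*$. Its incentive guarantee assumes that agents do not know how they are sorted into groups. Theorem 6 shows that no mechanism with nonnegative bills attains these costs once agents know all the rules.

The lower bound $\phi_{\min}$ in [1] is derived with every recruited agent paid enough to respond. It does not cover mechanisms that leave expensive agents idle. As $\pi^o\to0$ in this example, $\phi_{\min}$ tends to about $0.53$, while $\phi^*$ tends to $0.15$.

The assumption $\pi>\pi^e$ also matters. If $\pi$ is instead uniform on $[0,1.3]$, Theorem 6(b) rules out any net reduction with nonnegative bills.

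### B. Quadratic Utilities

For the scheme in [2], Theorem 1 of that paper says that expected marginal utility equals $\pi^e$. With quadratic utility, marginal utility is $\pi^e+(b-q)/\eta$, so $\mathbb E[b-q]=0$. The expected net reduction over all recruited agents is thus zero at every calling probability. Theorems 3 and 5 show that the obstacle extends beyond that scheme.

Timing offers a remedy. Suppose that reports are collected before the event is known, and that $w=W$ with probability $\rho$ and $w=0$ otherwise. Under the conditions of (7), a fair lottery retains a fraction $\operatorname{Var}(w)/\mathbb E[w^2]=1-\rho$ of the profit that can be guaranteed with known baselines.

## VII. Conclusion

For risk-neutral, independent agents whose mean price response is all that is known, fair price lotteries exhaust what voluntary DR can guarantee. The guarantee has two sources: nonconvexity of demand, and scarcity that is neither known at reporting time nor determined by the weather that drives baselines. Programs should therefore collect baselines before events are announced, and should count the consumption of uncalled participants. We leave open the case of risk-averse agents, and the optimal mechanism for a fully known distribution of general concave utilities.

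## Appendix

### A. Mathematical Preliminaries

We use the following facts from [13]. A finite convex function on an open convex set is locally Lipschitz there, has a subgradient at every point, is differentiable almost everywhere, and agrees there with its biconjugate. The maximizers in (1) are exactly the subgradients of $v_\tau$ at $r$.

It follows that $v$ is convex, that $v\ge0=v(0)$, and that its subgradients are bounded by $K$ in each coordinate. For regular $r$ and any $w\in O$, convexity gives

$$r\cdot S(r)\ge v(r)\ge0,\qquad (w-r)\cdot S(r)\le v(w). \tag{10}$$

One-sided partial derivatives commute with the expectation over types, by bounded convergence. At a regular point, the nonnegative gap between the right and left partial derivatives of $v_\tau$ therefore has mean zero. So almost every type has a unique response, and the mean of these responses is $S(r)$.

We also use Wald's equation. If the $X_k$ are i.i.d. and integrable, and $N$ is an integrable stopping time, then $\mathbb E\sum_{k\le N}X_k=\mathbb EN\,\mathbb EX_1$. When $\mathbb EX_1>0$, the first time the partial sums reach a given level is integrable.

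### B. Three Intermediate Results

For $\mu(\theta)\in O$, let $H(\mu)$ be the supremum of $\mathbb E[(w-r)\cdot S(r;\theta)]$ over lotteries with $\mathbb E[r\mid\theta]=\mu(\theta)$. Thus $H(0)=\Pi(w)$.

**Proposition 1.**

*(a) We have $\Phi(\lambda)=\sup_\mu\{H(\mu)-\mathbb E[\lambda\cdot\mu]\}$ and $\Pi(w)=\min_\lambda\Phi(\lambda)$.*

*(b) If $T=1$, the weather is constant and $w\ge0$, then some minimizer satisfies $\lambda^*\ge0$.*

*(c) If $(\psi^0,x^0)\notin\mathcal A$, then $\mathbb E[w\cdot x^0]-\psi^0>\Pi(w)$ for some $w\ge0$.*

*Proof:* (a) Regular points are dense in the open convex set $O$, so their convex hull is $O$ and every $\mu$ is feasible. By (10), $H$ is finite. It is concave because lotteries can be mixed. Without a constraint on the mean, the best lottery can be chosen state by state, which gives the formula for $\Phi$. Hence $\Phi\ge H(0)$. A supergradient of $H$ at the interior point $0$ gives a $\lambda$ with equality.

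(b) For $r\le0$ we have $(w-r)S(r)\le0$. The supremum of this expression over $r>0$ is nonnegative, as we see by letting $r\downarrow0$. So the suprema in $\Phi(0)$ may be restricted to $r>0$. It follows that $\Phi(\lambda)\ge\Phi(0)$ for $\lambda<0$.

(c) The set $\mathcal A$ is nonempty, closed and convex. It is preserved by raising $\psi$ and by lowering $x$. Strict separation therefore gives $w\ge0$ and $a\ge0$ such that

$$\mathbb E[w\cdot x^0]-a\psi^0>\sup_{\mathcal A}\{\mathbb E[w\cdot x]-a\psi\}.$$

By (10), $\psi\ge0$ on $\mathcal A$. So if $a=0$, the inequality survives a small increase in $a$. Now divide by $a$. ∎

The next result turns a bound on the profit from linear prices into a bound on discomfort.

**Proposition 2.** *Fix a state, a value $w\in O$ and $\lambda\in\mathbb R^T$. Put*

$$V(r)=v(r)+\lambda\cdot r,\qquad C(z)=\sup_{r\in O}\{r\cdot z-V(r)\}.$$

*Suppose that $M=\sup_{r\text{ regular}}(w-r)\cdot(S(r)+\lambda)$ is finite. Then for all $z$ and all $\beta\in(0,1)$,*

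$$C(\beta z)\le C(z)-(1-\beta)\,w\cdot z+M\ln(1/\beta). \tag{11}$$

*Proof:* For $r\in O$ and $\rho\in[\beta,1]$, let $r_\rho=w+\rho(r-w)$. This point lies in $O$. By Fubini's theorem, for almost every $r$ the point $r_\rho$ is regular for almost every $\rho$. At such points,

$$-\frac{d}{d\rho}V(r_\rho)=\frac{(w-r_\rho)\cdot(S(r_\rho)+\lambda)}{\rho}\le\frac M\rho .$$

Integration gives $V(r_\beta)\le V(r)+M\ln(1/\beta)$. By continuity this holds for every $r\in O$. Since $\beta r=r_\beta-(1-\beta)w$,

$$r\cdot\beta z-V(r)\le r_\beta\cdot z-V(r_\beta)-(1-\beta)\,w\cdot z+M\ln(1/\beta).$$

The first two terms on the right sum to at most $C(z)$. Take the supremum over $r$. ∎

We now build the hard population. Its agents are rescaled copies of the average agent, and the multiplier $\lambda$ determines how their baselines vary with size.

**Proposition 3.** *Suppose that $\Phi(\lambda)<\infty$, and let $\varepsilon>0$. There is a population with finitely many types and mean response $S$ on which every mechanism earns at most $\Phi(\lambda)+\varepsilon$. Its baselines have the form $B\mathbf 1-s\lambda(\theta)$, where $B$ is a constant, $s>0$ and $\mathbb Es=1$.*

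*Proof:* *Construction.* Fix $\beta\in(0,1)$ and an integer $n\ge1$. The types are $j=0,\dots,n$. Type $j<n$ has probability $p_j=(1-\beta)\beta^j$, and $p_n=\beta^n$. The sizes are

$$s_j=s_0\beta^{-j},\qquad s_0=\frac1{1+n(1-\beta)},$$

so that $\sum_jp_js_j=1$.

Let $c(y;\theta)=\sup_{r\in O}\{r\cdot y-v(r;\theta)\}$. Then $c\ge0=c(0;\theta)$. Choose $B\ge s_n(K+\max_\theta\|\lambda(\theta)\|_\infty)$. Give type $j$ the baseline $b_j=B\mathbf 1-s_j\lambda(\theta)$ and the utility

$$u_j(q;\theta)=\pi^e\cdot q-s_j\,c\Big(\frac{b_j-q}{s_j};\theta\Big)=\inf_{r\in O}\big\{(\pi^e+r)\cdot q-r\cdot b_j+s_jv(r;\theta)\big\}.$$

As an infimum of increasing affine functions, $u_j$ is concave, nondecreasing and upper semicontinuous. If $q_i<0$, then $(b_j-q)_i>s_jK$. Sending $r$ to infinity along coordinate $i$ then shows that $u_j=-\infty$.

The net utility of type $j$ is maximized at $b_j$. Its surplus function on $O$ is $s_jv$, so its responses exist and are bounded by $s_nK$. This is therefore a population, and its mean response is $S$.

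*Incentives.* Define $V$, $C$ and $M$ in each state as in Proposition 2. Then $C(z)=c(z-\lambda)$ and

$$\mathbb EM-\mathbb E[w\cdot\lambda]=\Phi(\lambda).$$

In particular, $M$ is finite in every state.

Fix any mechanism and equilibrium. Under $\mathbb E_j$, put $z=(B\mathbf 1-q)/s_j$. Type $j$ reduces its load by $s_j(z-\lambda)$ and suffers discomfort $s_jC(z)$. At the same consumption, type $j+1$ suffers $s_{j+1}C(\beta z)$. Write

$$\bar t_j=\mathbb E_jt,\qquad R_j=\bar t_j-s_j\mathbb E_jC(z),\qquad G_j=s_j\mathbb E_j[w\cdot z]-\bar t_j .$$

The profit is $\sum_jp_jG_j-\mathbb E[w\cdot\lambda]$.

For $j<n$, apply (3) to type $j+1$ copying type $j$, and then use (11):

$$\beta R_{j+1}\ \ge\ \beta\bar t_j-s_j\mathbb E_jC(\beta z)\ \ge\ R_j+(1-\beta)G_j-s_j\ln(1/\beta)\,\mathbb EM .$$

Multiply by $\beta^j$ and sum. The rents telescope, leaving

$$\sum_{j<n}p_jG_j\le\beta^nR_n-R_0+ns_0\ln(1/\beta)\,\mathbb EM .$$

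For the largest type, the definition of $C$ gives

$$G_n+R_n=s_n\mathbb E_n[w\cdot z-C(z)]\le s_n\mathbb EV(w).$$

Since $R_0\ge0$, the profit is at most

$$\frac{n\ln(1/\beta)\,\mathbb EM+\mathbb EV(w)}{1+n(1-\beta)}-\mathbb E[w\cdot\lambda].$$

This bound does not depend on the mechanism. It tends to $\Phi(\lambda)$ as $n\to\infty$ and then $\beta\uparrow1$. ∎

### C. Proof of Theorem 1

An agent who reports $f$ and reduces its load by $y$ receives the payoff

$$r\cdot(f-b)+\big[r\cdot y-c_\tau(y;\theta)\big].$$

Given the agent's type and report, $f-b$ depends only on $\theta$. So by (4), the first term has mean zero. The second term is maximized by a response to $r$. This proves (a).

When $f=b$, the payoff is $v_\tau(r;\theta)\ge0$, which proves (b). For any report, the expected payment is $\mathbb E[r\cdot y]$. Averaging over types as in Appendix A proves (c). ∎

### D. Proof of Theorem 2

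By Theorem 1, the sup-inf is at least $\Pi(w)$. By Propositions 1(a) and 3, the inf-sup is at most $\min\Phi=\Pi(w)$. The sup-inf never exceeds the inf-sup, so (b) follows.

For (a), take $w\ge0$ from Proposition 1(c). Proposition 3 gives a population with finitely many types on which every mechanism earns less than $\mathbb E[w\cdot x^0]-\psi^0$. A mechanism with $\psi\le\psi^0$ and $x\ge x^0$ would earn at least that amount. ∎

### E. Proof of Theorem 3

(a) The first claim follows from (5). Every point of $\mathcal A$ has $x\le\Gamma$, so the second follows from Theorem 2(a). If mean demand is convex, then $S$ is concave and continuous with $S(0)=0$. Jensen's inequality gives $\Gamma=0$.

(b) Choose a fair lottery whose ratio in (6) is some $\phi_0<\phi'$. Let it equal $r_+$ with probability $\alpha$ and $r_-$ otherwise. Agent $k$ reports its baseline $f_k$ and its planned consumptions $q_k^+$ and $q_k^-$ at the two prices. Put

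$$X_k=f_k-\alpha q_k^+-(1-\alpha)q_k^-,\qquad\Delta_k=q_k^--q_k^+ .$$

Recruit agents until $\sum_kX_k\ge D+\max_k|\Delta_k|$. If this never happens, draw the prices independently.

To select the called agents, consider the polytope

$$\Big\{\xi\in[0,1]^N:\ \sum_k(\xi_k-\alpha)\Delta_k=0\Big\}.$$

Each vertex has at most one fractional coordinate. Draw a random vertex with mean $\alpha\mathbf 1$, and round that coordinate to $0$ or $1$ without changing its mean. Give agent $k$ the deviation $r_+$ if $\xi_k=1$, and $r_-$ otherwise. Settle as in Section III.

Whatever is reported, each agent receives $r_+$ with probability $\alpha$. So by the proof of Theorem 1, it is weakly dominant to report truthfully and follow the plan. Under truthful play the total reduction is

$$\sum_kX_k+\sum_k(\xi_k-\alpha)\Delta_k\ \ge\ \sum_kX_k-\max_k|\Delta_k|\ \ge\ D .$$

Also $|X_k|\le K$, $|\Delta_k|\le2K$ and $\mathbb EX_k=\mathbb ES(r)>0$. Recruitment stops no later than the first time $\sum_kX_k$ reaches $D+2K$. Wald's equation gives $\mathbb EN\le(D+3K)/\mathbb ES(r)$ and $\psi=\mathbb E[rS(r)]$. Hence $\phi\le(1+3K/D)\phi_0$.

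(c) Choose $w$ with $\max(\phi',0)<w<\phi^*$. Every fair lottery with at most two values satisfies

$$w\,\mathbb ES(r)-\mathbb E[rS(r)]\le\pi^o/m .$$

This follows from (6) if $\mathbb ES(r)>0$, and from (10) otherwise. Every finitely supported law on the line with mean zero is a mixture of mean-zero laws on at most two of its support points. Therefore

$$\Pi(w)\le\pi^o/m. \tag{12}$$

By Theorem 2(b), for any $\varepsilon>0$ there is a population on which every mechanism satisfies

$$wx\le\psi+(1+\varepsilon)\pi^o/m\le(1+\varepsilon)(\psi+\pi^o/m).$$

Meeting the target requires $x\,\mathbb EN\ge D$. By (2), $\phi\ge w/(1+\varepsilon)$, which exceeds $\phi'$ for small $\varepsilon$. ∎

### F. Proof of Theorem 4

Let $0\le\lambda\le\sigma$. By (10), $\Phi(\lambda)$ is finite. The population of Proposition 3, with the ceiling $\bar b=B$, has $\mathbb E[\bar b-b]=\lambda$. This ceiling reveals nothing about types. So no mechanism guarantees more than $\Phi(\lambda)$.

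For the reverse inequality, take a lottery with mean $\mu\ge0$ and pay $r(\bar b-q)$. Every agent accepts, since its expected payoff is $\mu(\bar b-b)+\mathbb Ev_\tau(r)\ge0$. The profit is at least $\mathbb E[(w-r)S(r)]-\sigma\mu$. The best guarantee is therefore at least

$$\sup_{\mu\ge0}\{H(\mu)-\sigma\mu\}. \tag{13}$$

Take $\lambda^*\ge0$ from Proposition 1(b). Then $H(\mu)\le H(0)+\lambda^*\mu$ for all $\mu$.

- If $\lambda^*\le\sigma$, then (13) is at least $H(0)=\Phi(\lambda^*)$.
- If $\lambda^*>\sigma$, then $H(\mu)-\sigma\mu\le H(0)$ for $\mu<0$. So (13) equals the unrestricted supremum, which is $\Phi(\sigma)$.

This proves the first claim.

Now let $S(r)=\eta\min(r,\bar r)$ and $0\le\lambda\le\eta\mathbb Ew$. The function $(w-r)S(r)-\lambda r$ decreases for $r\ge\bar r$. Its maximum is at $r=(w-\lambda/\eta)/2$, which lies in $(-\pi^e,\bar r]$ by assumption. Hence

$$\Phi(\lambda)=\frac\eta4\,\mathbb E\big[(w-\lambda/\eta)^2\big].$$

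The fair lottery $r=(w-\mathbb Ew)/2$ earns $\eta\operatorname{Var}(w)/4=\Phi(\eta\mathbb Ew)$. So $\eta\mathbb Ew$ is a global minimizer of $\Phi$. Evaluating at $\lambda=\min(\sigma,\eta\mathbb Ew)$ gives (7). ∎

### G. Proof of Theorem 5

Fix $c$. Since $0$ is a response to $r=0$, we have $\Gamma_c\ge0$. Because utility is nondecreasing, the domain of $c$ is an interval that is unbounded below, and every subgradient of $c$ is at least $-\pi^e$.

Let $c(y)<\infty$ and $\delta>0$, and take a subgradient $r$ of $c$ at $y-\delta$. If $r>-\pi^e$, then $y-\delta$ is a response to $r$. If $r=-\pi^e$, then $y-\delta$ is at most every response to every $r'>-\pi^e$. In both cases, $y-\delta\le K$ and $y-\delta\le\Gamma_c+\eta_cr$. Hence $y\le K$, and

$$\eta_c\,[c(y)-c(y-\delta)]\ \ge\ \eta_c\,\delta r\ \ge\ \delta\,(y-\delta-\Gamma_c). \tag{14}$$

Index the types with discomfort $c$ by their baselines. Put $e(b)=\mathbb E_b[b-q]-\Gamma_c$, so that $e\le K$. Apply (3) to type $b-\delta$ copying type $b$. With (14), this gives

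$$\delta\,(e(b)-\delta)\le\eta_c\,[R(b-\delta)-R(b)].$$

Consider an interval $(b_0,b_1)$ of baselines, with length $\ell$. Integrate over $b\in(a+\delta,b_1)$. Since $R\ge0$, the right side integrates to at most $\eta\int_a^{a+\delta}R$. Divide by $\delta$ and let $\delta\downarrow0$. By Lebesgue's differentiation theorem,

$$\int_a^{b_1}e\le\eta R(a)\qquad\text{for almost every }a\in(b_0,b_1).$$

Let $A=\int_{b_0}^{b_1}e$, so that $A\le K\ell$. The last display implies $\eta R(a)\ge A-K(a-b_0)$. If $A>0$, integrating over $(b_0,b_0+A/K)$ gives $\eta\int_{b_0}^{b_1}R\ge A^2/(2K)$. So whatever the sign of $A$, the averages of $e$ and $R$ over the interval satisfy

$$\bar e\le\sqrt{2K\eta\bar R/\ell}.$$

Finally, a unimodal density $g\le1/L$ is a mixture of the uniform laws on its level intervals $\{g>h\}$. The mixing weight is $\ell(h)\,dh$ for $0<h<1/L$, where $\ell(h)$ is the length of the interval. Hence $\mathbb E[1/\ell]\le1/L$. Average over intervals and over $c$, and apply the Cauchy–Schwarz inequality:

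$$\mathbb Ex-\mathbb E\Gamma_c\le\sqrt{2K\eta\,\mathbb ER/L}.$$

Since $\mathbb ER\le\psi$, this proves (8). ∎

### H. Proof of Theorem 6

Fix the capacity $\bar q$. For the type with marginal utility $\pi$, put

$$y(\pi)=\frac{\mathbb E_\pi\min(q,\bar q)}{\bar q}\in[0,1],\qquad h(\pi)=\frac{\mathbb E_\pi[\pi^eq-t]}{\bar q}\ge0 .$$

For $s\ge0$, define

$$W(s)=\max\Big\{0,\ s-\pi^e,\ \sup_\pi\,[s\,y(\pi)-h(\pi)]\Big\}.$$

This function is convex, nondecreasing and 1-Lipschitz. It satisfies $W(0)=0$ and $W(s)\ge s-\pi^e$. Its right derivative is therefore the distribution function of a random price $P\ge0$, with

$$W(s)=\mathbb E(s-P)^+,\qquad\mathbb EP=\lim_{s\to\infty}(s-W(s))\le\pi^e .$$

By (3), $W(\pi)=\pi y(\pi)-h(\pi)$, so $y(\pi)$ is a subgradient of $W$ at $\pi$. Outside a countable set of values of $\pi$, which has probability zero, we obtain

$$y(\pi)=\Pr(P\le\pi),\qquad h(\pi)=\mathbb E[P\,\mathbf 1\{P\le\pi\}].$$

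Fix $w\ge0$ and put $r=P-\pi^e$, so that $\mathbb Er\le0$. Since $\mathbb E_\pi q\ge\bar q\,y(\pi)$, the profit from this type is

$$wb-(w+\pi^e)\mathbb E_\pi q+\bar q\,h(\pi)\ \le\ wb-\bar q\,\mathbb E[(w-r)\mathbf 1\{P\le\pi\}].$$

Average over $\pi$, which is independent of $\bar q$. The right side becomes

$$\frac{\bar q}{\mathbb E\bar q}\,\mathbb E[(w-r)S(r)]+\bar q\,(1-F(\pi^e))\,\mathbb Er .$$

The second term is nonpositive. For the first, take $\lambda^*\ge0$ from Proposition 1(b). Since $S$ is continuous on $[-\pi^e,\infty)$,

$$\mathbb E[(w-r)S(r)]\le\Phi(\lambda^*)+\lambda^*\mathbb Er\le\Pi(w).$$

Averaging over $\bar q$ gives $wx-\psi\le\Pi(w)$ for every $w\ge0$. By Proposition 1(c), $(\psi,x)\in\mathcal A$.

By (12), $wx\le\psi+\pi^o/m$ whenever $0<w<\phi^*$. So a mechanism that meets its target in expectation costs at least $\phi^*$. The mechanisms of Theorem 3(b) have nonnegative bills and approach this cost.

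For (a), note that $S(r_-)=0$ for $r_-<0$. The ratio in (6) is then $r_++\pi^o/(m\alpha S(r_+))$. For a fixed high price $P=\pi^e+r_+$, the supremum of $\alpha$ is $\pi^e/P$, approached as $r_-\downarrow-\pi^e$. This gives (9). The minimum is attained because the expression is continuous and diverges as $F(P)\downarrow0$ or $P\to\infty$.

For (b), $S$ is concave, so $x\le\Gamma=0$ on $\mathcal A$. ∎
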